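# To Correct and Simplify the Price of Anarchy of Repeated Routing Games with Initial Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A navigation platform learns about a road only when someone drives on it, so it must persuade selfish users to keep exploring. For a parallel network with one deterministic path and $N$ stochastic paths, Li and Duan state that their user-differential probabilistic recommendation (UPR) mechanism is interim individually rational (IIR) and has the minimum possible price of anarchy (PoA), $1+\frac{1}{4N+3}$. We show that this statement is false: for $N\ge2$, every IIR informational mechanism has PoA at least $1+\frac{N}{3N+4}$, which is larger. We then give a short proof that a modified UPR mechanism is IIR and has PoA exactly $1+\frac{N}{3N+4}$ for every $N\ge1$. For $N=1$ this is the originally claimed $8/7$. As in the original analysis, IIR and PoA refer to the limit of a vanishing exploration rate. The positive result assumes non-degenerate probabilities and a near-equilibrium initial flow that reaches every stochastic path, and both paths if $N=1$. We also show that the initial exploration cannot be dropped in general.

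**Index Terms.** Repeated routing games, human-in-the-loop learning, price of anarchy, incentivized exploration.

## I. Introduction

Crowdsourced navigation relies on drivers to report road conditions. Once a road is reported to be bad, selfish drivers avoid it, and its recovery may go unnoticed. A platform that depends on such human-in-the-loop learning (HILL) therefore loses efficiency through both congestion and stale information.

The first loss is classical. With affine travel costs, selfish routing costs at most $4/3$ times the optimum [2], and Correa, Schulz and Stier-Moses give a short proof from the equilibrium inequalities [3]. The second loss is the subject of incentivized exploration, where a planner hides rare experiments among good recommendations [4], [5]. In routing, Meigs et al. [6] study forward-looking atomic drivers who infer a road's state from past flows with a one-step delay, while [7] studies myopic drivers.

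The closest work is that of Li and Duan [1], whose model we use. Their Theorem 1 states that UPR is IIR for non-myopic users and attains the minimum possible PoA, $1+\frac1{4N+3}\le\frac87$. We know of no later proof or correction. A proof of such a theorem has to settle two questions.

- *Which traffic state is the worst?* The argument in [1] takes it to be the state in which all stochastic paths are good. In fact, a single good path causes more congestion.
- *How can exploration stay hidden from users with memory?* UPR sends newcomers to a good path only to fill its remaining room. Once the path is full, no good recommendations remain among which to hide an experiment.

Our contributions are as follows.

- *A counterexample.* Theorem 1 of [1] cannot be proved as stated. Every IIR informational mechanism has PoA at least
$$\gamma_N:=\frac{4(N+1)}{3N+4}=1+\frac{N}{3N+4}.$$
For $N=2$ this is $6/5$, against the claimed $12/11$.
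- *A short proof of the corrected theorem.* We modify UPR so that all recommendations are redrawn in every slot. Under non-degenerate probabilities and initial exploration (Assumption 1), this mechanism is IIR and has PoA exactly $\gamma_N$ as the exploration rate vanishes. The guarantee follows from one completed square and one use of Bayes' rule. It needs no formula for the optimal policy, no analysis of information hiding, and no recursion for private beliefs.
- *Reasons for the other changes.* The original recommendation rule can exceed $8/7$ even for $N=1$. Without initial exploration, every IIR mechanism exceeds $4/3$ for $N=7$.

Section II gives the model, and Section III compares equilibrium and optimum in one slot. Section IV gives the lower bound, Section V presents the mechanism and the main theorem, and Section VI concludes. The proofs are in the Appendix and use no result of [1].

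## II. System Model

### A. Repeated Routing Game Model

In each slot $t=0,1,\dots$, the same unit mass of non-atomic users chooses among $m=N+1$ parallel paths. A *flow* is a probability vector $f=(f_0,\dots,f_N)$. A user on path $i$ pays $c_i(t)+f_i(t)$ and discounts future costs by $\rho\in(0,1)$. A single user cannot affect the flow, and independent randomization across users realizes its mean flow.

Path 0 has the fixed internal cost $c_0(t)=c_0$. The costs $c_1(t),\dots,c_N(t)$ are independent Markov chains on $\{c_L,c_H\}$, where $0\le c_L<c_H$. Path $i$ starts at $c_H$ with probability $x_i(0)$. Its next state is $c_H$ with probability $q_{LH}<\frac12$ from $c_L$, and with probability $q_{HH}>\frac12$ from $c_H$. Throughout, the probabilities are *non-degenerate*:
$$p:=\min\{q_{LH},\ 1-q_{HH},\ x_i(0),\ 1-x_i(0):1\le i\le N\}>0.$$

Let $a_i(t)$ be the expectation of $c_i(t)$ given the states of all paths before slot $t$. For $i,t\ge1$, it takes a value $\ell$ after a low state and a value $h$ after a high state. As in [1, Sec. IV], an *instance* must satisfy $\ell<c_0<h$ and $a_i(0)<c_0+1$.

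### B. HILL under an Informational Mechanism

The platform learns $c_i(t)$ at the end of slot $t$ exactly when $f_i(t)>0$. Each user knows the parameters, the mechanism, all past flows, and her own past observations and messages.

An *informational mechanism* sends costless messages based on the platform's observations and prescribes how users route in response. It may depend on an exploration rate $\epsilon\in(0,1)$. The analysis in [1, App. I] checks incentives in the limit $\epsilon\to0$. We make this precise, taking a user's reservation cost to be the cost of her best alternative strategy.

**Definition 1 (Interim individual rationality).** A user's *gain* is the most by which she can reduce her expected discounted remaining cost by changing her present and future choices, while everyone else obeys. A mechanism is *IIR* if, for each instance, there is $\eta(\epsilon)\to0$ as $\epsilon\to0$ such that:

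- (a) in each slot $t\ge1$, every user's gain, conditional on her history and current message, is at most $\eta(\epsilon)$;
- (b) before slot 0, the gain averaged over users is at most $\eta(\epsilon)$.

An exact equilibrium satisfies this with $\eta=0$.

## III. Problem Formulations and Analysis for Equilibrium and Social Optimum

Choices in slot $t$ depend only on earlier states and on randomness independent of the chains. We may therefore replace $c_i(t)$ by $a_i(t)$ in expected costs. The long-term social cost is
$$C=\mathbb E\sum_{t\ge0}\rho^tS_t(f(t)),\qquad S_t(f)=\sum_{i=0}^Nf_i\,(a_i(t)+f_i).$$
Let $C^*$ be its infimum over centralized policies, and let $C_\epsilon$ be its value when users obey a given mechanism. For fixed $N$,
$$\mathrm{PoA}=\sup_{\text{instances}}\ \limsup_{\epsilon\to0}\frac{C_\epsilon}{C^*}.$$

Our reference flow is the one-slot Wardrop equilibrium
$$w_i(t)=\max\{\lambda(t)-a_i(t),0\},\tag{1}$$
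where $\lambda(t)$ is the unique number for which these entries sum to 1. At this flow every used path costs $\lambda(t)$, and no path costs less. A path with the smallest $a_i(t)$ has the largest flow, and hence a flow of at least $1/m$. We write $\|\cdot\|$ for the Euclidean norm.

**Lemma 1.** *If $1\le k\le m$ and $\|w(t)\|^2\le1/k$, then every flow $g$ satisfies*
$$S_t(g)\ge\frac{3m+k}{4m}\,\lambda(t).$$
*In particular, $k=1$ always applies and gives $S_t(g)\ge\lambda(t)/\gamma_N$.*

Appendix A gives the proof. It follows the argument of [3] for the $4/3$ bound, but keeps a square term that is normally discarded. We claim no novelty for this static estimate.

**Remark 1.** If all stochastic paths have $a_i(t)=\ell$, then $\|w(t)\|^2\le\max_iw_i(t)\le1/N$. Taking $k=N$ gives the ratio $1+\frac1{4N+3}$. The constant of [1] is thus valid in the state examined there.

## IV. Efficiency Limit of Informational Mechanisms via PoA

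We now consider a state with only one good path, in the manner of Pigou's example [8].

**Proposition 1.** *For every $N\ge1$, every informational mechanism satisfying Definition 1(b) has $\mathrm{PoA}\ge\gamma_N$. This holds even if $\rho\in(0,1)$ is fixed and only instances with $w(0)$ positive on every path are allowed.*

Appendix B gives the proof. For intuition, take $N=2$ and internal costs that remain near $(1,0,1)$ for a long time. Selfish users crowd onto path 1 and pay 1, whereas the flow $(\frac16,\frac23,\frac16)$ costs $\frac56$.

**Remark 2.** Since
$$\frac N{3N+4}-\frac1{4N+3}=\frac{4(N^2-1)}{(3N+4)(4N+3)},$$
Theorem 1 of [1] fails for every $N\ge2$, as does its bound of $8/7$. The failure does not come from our formulation of IIR. In the instance of Appendix B, UPR's own target flow [1, Eq. (20)] on the single good path is $1-3\delta/2$, which tends to 1 and produces the same crowding.

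## V. Design and Analysis of the Redrawn UPR Mechanism

Like UPR, our mechanism begins to act in slot 1 and needs observations from slot 0.

**Assumption 1 (Initial exploration).** The initial flow is deterministic and satisfies $f(0)\ge(1-\epsilon)w(0)$ coordinatewise. It is positive on every stochastic path, and also on path 0 if $N=1$.

If $w(0)$ already uses these paths, the selfish start $f(0)=w(0)$ qualifies. Otherwise, a mass of at most $\epsilon$ must be placed on them in slot 0. Positivity on the stochastic paths is also presupposed in [1], whose Definition 3 covers only paths observed in the preceding slot. The clause on path 0 is our addition. Without it, every user would see the only stochastic path's state, leaving nothing to hide.

**Definition 2 (Redrawn UPR mechanism).** For a user who last took path 0, all paths are *eligible*. For a user who last took a stochastic path, the other stochastic paths are eligible. In each slot $t\ge1$, the platform hides its observations, computes $w(t)$, and makes an independent private recommendation $\pi(t)$ to each user.

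- *Step 1: Probing.* With probability $\epsilon$, it picks one of the $m$ paths uniformly. If that path is eligible, it recommends it. We call this a *probe*.
- *Step 2: Redrawing.* If no probe is made, it recommends path $i$ with probability $w_i(t)$.

Assigning exploration to users with stale information is the idea of [1], and hiding it among good recommendations goes back to [4], [5]. The main change is Step 2. Because nobody keeps a place on a good path, an ordinary recommendation is always a plausible explanation for a probe.

**Theorem 1.** *Let $N\ge1$, let the probabilities be non-degenerate, and let Assumption 1 hold. The redrawn UPR mechanism observes every stochastic path in every slot. It is IIR in the sense of Definition 1, with*
$$\eta(\epsilon)=\frac{(c_H+3)\,\epsilon}{p^N(1-\rho)},$$
*and it achieves*
$$\mathrm{PoA}=\gamma_N=1+\frac N{3N+4}.$$
*No IIR informational mechanism has a smaller PoA. The value is $8/7$ for $N=1$ and is below $4/3$ for all $N$.*

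Appendix C gives the proof. No strategy can cost much less than $\lambda(t)$ in any slot, and obedience costs little more in expectation. This one comparison controls both non-myopic deviations and the social cost.

The next proposition is not needed for Theorem 1. It shows why correcting the constant alone is not enough.

**Proposition 2.** *Suppose that slot 0 is played at $f(0)=w(0)$.*

1. *For $N=1$, there is an instance satisfying Assumption 1 in which the original rule [1, Def. 3] violates Definition 1(a) and, if obeyed, has a limiting cost ratio above $8/7$.*
2. *For $N=7$, there is an instance violating Assumption 1 in which every IIR mechanism has a limiting cost ratio above $4/3$.*

Appendix D gives both examples.

## VI. Conclusions

The PoA $1+\frac1{4N+3}$ stated in [1] is unattainable for $N\ge2$. With non-degenerate probabilities, initial exploration and a vanishing exploration rate, the optimal value is $1+\frac N{3N+4}$. It is attained by redrawing recommendations from the one-slot equilibrium and adding rare probes. We have not determined the optimal PoA without Assumption 1, including the case $N=1$ in which all users start on the stochastic path.

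## Appendix

### A. Proof of Lemma 1

Omit $t$. By (1), $a_i\ge\lambda-w_i$ for all $i$, and $\lambda=\sum_iw_i(a_i+w_i)\ge\|w\|^2$. The entries of $g-w/2$ sum to $1/2$, so Cauchy–Schwarz gives
$$\|g-w/2\|^2\ge\frac1{4m}\ge\frac{k\|w\|^2}{4m}.$$
Therefore
$$\begin{aligned}S(g)&\ge\lambda+\sum_ig_i(g_i-w_i)=\lambda+\|g-w/2\|^2-\frac{\|w\|^2}4\\&\ge\lambda-\frac{m-k}{4m}\|w\|^2\ge\frac{3m+k}{4m}\,\lambda.\qquad\blacksquare\end{aligned}$$

### B. Proof of Proposition 1

Fix $\rho$. For $0<\delta<1/3$, take
$$c_L=0,\quad c_H=1,\quad c_0=1-2\delta,\quad q_{LH}=x_1(0)=\delta,\quad q_{HH}=1-\delta,$$
and $x_i(0)=1-\delta$ for $i\ge2$. This is an instance, since $\ell=\delta<c_0<1-\delta=h$ and $a_i(0)\le1-\delta$. At $\lambda=1-\delta$, the entries in (1) for $t=0$ sum to $1-\delta<1$. Thus $\lambda(0)>1-\delta$, and $w(0)$ is positive on every path.

Put $b_1=0$ and $b_i=1$ for $i\ne1$. A union bound gives $\mathbb E\max_i|c_i(t)-b_i|\le(2+N(t+1))\delta$. With all choices held fixed, replacing the internal costs by $b$ therefore changes any expected discounted cost, individual or social, by at most
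$$r=\delta\sum_{t\ge0}\rho^t\,(2+N(t+1)).$$

Write $\langle X\rangle=\mathbb E\sum_t\rho^tX(t)$ and $T=1/(1-\rho)$. Under $b$, a user on path 1 pays $f_1$, while the social cost of a slot is
$$1-f_1+\|f\|^2\ge f_1+(1-f_1)^2.$$
Any user may take path 1 forever, so Definition 1(b) yields
$$\langle f_1\rangle+\langle(1-f_1)^2\rangle-r\le C_\epsilon\le\langle f_1\rangle+r+\eta.$$
Hence $\langle(1-f_1)^2\rangle\le2r+\eta$. By Cauchy–Schwarz, $\langle1-f_1\rangle\le\sqrt{T(2r+\eta)}$, and so
$$C_\epsilon\ge T-\sqrt{T(2r+\eta)}-r.$$

A planner can put $\frac1{2m}$ on each path other than path 1, and the rest on path 1. Under $b$, each slot then costs $\frac{m-1}{2m}+\frac{m+3}{4m}=\frac1{\gamma_N}$. Thus $C^*\le T/\gamma_N+r$. Letting $\epsilon\to0$ and then $\delta\to0$ sends $\eta$ and $r$ to zero and proves the claim. $\blacksquare$

### C. Proof of Theorem 1

*Learning.* The positivity in Assumption 1 persists by induction. If $N\ge2$, each stochastic path receives a positive mass of probes from another stochastic path. If $N=1$, both paths receive probes from path 0. So the platform always knows $a(t)$ and can compute $w(t)$.

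Each user reaches Step 2 with probability at least $1-\epsilon$. Together with Assumption 1, this gives $f(t)=(1-\epsilon)w(t)+\epsilon v(t)$ for some flow $v(t)$, for every $t\ge0$. In particular, $|f_i(t)-w_i(t)|\le\epsilon$. No path costs more than $B=c_H+1$, so (1) implies
$$\lambda(t)-\epsilon\ \le\ a_i(t)+f_i(t)\ \le\ \lambda(t)+\epsilon+B\cdot\mathbf 1\{w_i(t)=0\}.\tag{2}$$

*Efficiency.* Let $\Lambda=\mathbb E\sum_t\rho^t\lambda(t)>0$, which does not depend on the policy. At most $\epsilon$ of the flow uses paths with $w_i(t)=0$. Hence (2) and Lemma 1 give
$$C_\epsilon\le\Lambda+\frac{(B+1)\epsilon}{1-\rho},\qquad C^*\ge\frac{\Lambda}{\gamma_N}.\tag{3}$$
Thus $\mathrm{PoA}\le\gamma_N$.

*Incentives.* By (2), every individual strategy has expected discounted cost at least $\Lambda-\epsilon/(1-\rho)$. With (3), this proves Definition 1(b).

For (a), consider a user who took path $j$ in slot $t-1$, has history $H$, and now receives $\pi(t)=i$. We claim that
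$$\Pr(\text{probe}\mid H,\ \pi(t)=i)\le\epsilon/p^N.\tag{4}$$
If $i$ is not eligible, this probability is zero, so suppose it is eligible. The flows she has seen depend only on states before slot $t-1$. Thus $H$ is determined by those states, $c_j(t-1)$, and randomness independent of the chains. Given $H$, the following event therefore has probability at least $p^N$:

- for $i\ge1$ (so $i\ne j$), the event that $c_i(t-1)=c_L$;
- for $i=0$ (so $j=0$), the event that all stochastic paths were at $c_H$ in slot $t-1$.

On this event $a_i(t)$ is smallest, so $w_i(t)\ge1/m$. Consequently,
$$\Pr(\pi(t)=i\mid H)\ge\frac\epsilon m+(1-\epsilon)\frac{p^N}m\ge\frac{p^N}m.$$
A probe to path $i$ has probability $\epsilon/m$, so Bayes' rule gives (4).

Now condition on $H$ and $\pi(t)=i$. In any slot $s\ge t$, only a probe can recommend a path that carries no flow under $w(s)$. A probe has probability at most $\epsilon/p^N$ for $s=t$ by (4), and at most $\epsilon$ for $s>t$. By (2), her expected cost in slot $s$ is at most $\mathbb E\lambda(s)+\epsilon+B\epsilon/p^N$ if she obeys, and at least $\mathbb E\lambda(s)-\epsilon$ under any strategy. Her gain is therefore at most
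$$\sum_{s\ge t}\rho^{s-t}\Big(2\epsilon+\frac{B\epsilon}{p^N}\Big)\le\eta(\epsilon).$$

*Optimality.* Proposition 1 applies to every IIR mechanism, including this one, and gives $\mathrm{PoA}\ge\gamma_N$. $\blacksquare$

### D. Proof of Proposition 2

*Part 1.* Take $c_L=0$, $c_H=1$, $c_0=2\delta$, $q_{LH}=\delta$, $q_{HH}=\frac12+\delta$, $x_1(0)=1-\delta$ and $\rho=\frac1{10}$. Then $w_1(0)=3\delta/2$, so Assumption 1 holds. Below, $o(1)$ refers to $\epsilon,\delta\to0$.

With probability $1-\delta$, we have $c_1(0)=c_H$. The original rule then sends each user of path 0 to path 1 with probability at most $\epsilon$, so $f_1(1)\le3\delta/2+\epsilon$. Slots 0 and 1 thus each cost at least $1-o(1)$ in expectation, and $C_\epsilon\ge1.1-o(1)$.

A planner can put $\frac14$ on path 1 in slot 0, $\frac38$ in slot 1, and nothing afterwards. This costs
$$\frac78+\frac{23}{32}\rho+\frac{\rho^2}{1-\rho}+o(1),$$
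which is below $0.96$ for small $\delta$. Since $1.1/0.96>8/7$, the cost claim follows.

A user kept on path 0 in slot 1 saves $\frac12-o(1)$ in that slot by taking path 1. She loses at most $2\rho/(1-\rho)=\frac29$ afterwards. So Definition 1(a) fails for small fixed $\delta$.

*Part 2.* Let $M=\delta^{-2}$. Take $c_L=0$, $c_H=M$, $c_0=M/2$, $q_{LH}=x_1(0)=\delta$, $q_{HH}=1-\delta$, $x_i(0)=\frac12$ for $i\ge2$, and $\rho=\frac45$. For small $\delta$, the flow $w(0)$ uses only path 1. Let $\tau$ be the first slot in which path 1 is at $c_H$.

Suppose that $1\le t\le\tau$ and that only path 1 has been used before slot $t$. The other chains are stationary and unobserved, so a user sent elsewhere expects to pay at least $M/2$. Staying on path 1 forever costs her at most
$$\sum_{k\ge0}\rho^k\,(1+(k+1)\delta M)=5+25\delta M.$$
For small $\delta$, and then small $\epsilon$, Definition 1(a) forbids sending her elsewhere. By induction, only path 1 is used through slot $\tau$.

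Slot $\tau$ therefore costs at least $M$, and slot $\tau+1$ costs at least $M/2$ in expectation. Since $\mathbb E\rho^\tau=\delta/(1-\rho+\rho\delta)$,
$$C_\epsilon\ge\frac{(1+\rho/2)\,\delta M}{1-\rho+\rho\delta}=(7-o(1))\,\delta M.$$

A planner can observe all paths using arbitrarily small flows. It sends the remaining users to path 1 in slot 0. Later it sends them to a path that was just at $c_L$, or to path 0 if there is none. All seven stochastic paths are at $c_H$ in slot $t-1$ with probability at most $t\delta/64$. Hence
$$C^*\le\sum_{t\ge0}\rho^t\Big(1+\delta M+\frac{t\,\delta M}{128}\Big)=5+\frac{165}{32}\,\delta M.$$
As $\delta\to0$, we have $\delta M\to\infty$, and the quotient of the two bounds tends to $224/165>4/3$. $\blacksquare$
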